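\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Characterization of\\ Universal Entry Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a finite economy with indivisible goods, quasilinear utility, and
normalized monotone valuations. Yang (2026) showed that competitive
equilibrium exists before and after the arrival of any one new agent exactly
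when the incumbents' aggregate welfare valuation is additive. Moreover, one
canonical entrant decides the question, and one price vector then serves for
all entrants. We give a simpler proof of the whole theorem. At any prices, the
canonical entrant leaves the incumbents a bundle that minimizes their joint
surplus, while equilibrium requires that bundle to maximize it. The surplus is
therefore constant, and hence zero. The argument uses neither a welfare
theorem nor an auxiliary economy, and a single elementary inequality handles
both necessity and sufficiency.
\end{abstract}

\section{Introduction}

When goods are indivisible, one additional buyer can leave a market without
any clearing prices. Which markets are safe from this, whatever the newcomer
wants?

The classical existence results address other questions.
\citet{KelsoCrawford1982} and \citet{GulStacchetti1999} obtain equilibrium
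when all agents regard the goods as gross substitutes, and
\citet{BikhchandaniMamer1997} decide existence in a given economy by a linear
program. \citet{Yang2026} holds the incumbents fixed, lets one entrant be
arbitrary, and finds a complete answer. If $v_N(B)$ is the largest total value
that the incumbents can obtain from the set of goods $B$, then, in finite
quasilinear economies with normalized monotone valuations,
\[
\boxed{\text{equilibrium exists and survives every single entrant}
\iff v_N\text{ is additive.}}
\]
It is even enough to try one \emph{canonical} entrant, who values a bundle at
what the incumbents would lose without it.

Yang proves necessity by changing first the economy and then the allocation.
The incumbents are merged into one agent, and all allocations of the resulting
two-agent economy are shown to be efficient. Since equilibrium prices support
every efficient allocation, they support the one that gives the entrant
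nothing. Two families of demand inequalities at that allocation then determine
the prices.

We argue directly at the given equilibrium, using the incumbents' surplus
$v_N(B)-p(B)$ at prices $p$. The canonical entrant's utility is a constant
minus the surplus of the goods she leaves behind. She therefore leaves a
bundle of \emph{least} surplus, whereas the incumbents are content only with a
bundle of \emph{greatest} surplus. In equilibrium the least and the greatest
surplus coincide, so every bundle has the surplus of the empty bundle, which
is zero. This says that $v_N=p$. Conversely, if $v_N=p$, the incumbents are
content with any bundle, and so with whatever an entrant leaves.

The theorem and the canonical entrant are Yang's. Pairing a valuation with a
dual one, so that total value is constant and prices are pinned down, is an
older device, used by \citet{NisanSegal2006} for communication lower bounds.
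Our one lemma is a standard fact about aggregate demand. What we contribute is
the argument that the minimum equals the maximum, which makes the intermediate
steps above unnecessary.

Section~\ref{sec:model} fixes notation. Sections~\ref{sec:prelim}
and~\ref{sec:canonical} describe the choices of the incumbents and of the
canonical entrant in terms of surplus, and Section~\ref{sec:main} proves the
theorem. Section~\ref{sec:welfare} draws a quantitative consequence,
Section~\ref{sec:existing} compares proofs, and Section~\ref{sec:conclusion}
concludes.

\section{Model and population entry}
\label{sec:model}

We work in the model of \citet{Yang2026}. The set $A$ of goods and the set $N$
of incumbents are finite and nonempty. A \emph{valuation} is a function
$v:2^A\to\R_+$ that is normalized ($v(\varnothing)=0$) and monotone under
inclusion. For $p\in\R^A$ write $p(B)=\sum_{a\in B}p_a$. The valuation $v$ is
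\emph{additive} if, for some $q\in\R_+^A$, we have $v(B)=q(B)$ for all
$B\subseteq A$; we then write $v=q$.

At prices $p$, an agent with valuation $v$ gets utility $v(B)-p(B)$ from $B$
and \emph{demands} the bundles that maximize it. An \emph{allocation} is a
partition of all of $A$ among the agents; throughout, parts may be empty. A
\emph{competitive equilibrium at $p$} is an allocation in which each agent
demands her part at $p$.

In the economy $\M$, incumbent $i$ has valuation $v_i$ and utility
$u_i(B;p)=v_i(B)-p(B)$. Adding one agent with valuation $w$ produces the
economy $\M\oplus w$. The \emph{aggregate welfare valuation} is
\[
v_N(B):=\max\Bigl\{\sum_{i\in N}v_i(B_i):
(B_i)_{i\in N}\text{ partitions }B\Bigr\}.
\]
It is normalized, and it is monotone because extra goods can be handed to any
incumbent. Also $v_i\le v_N$ for each $i$, because all of $B$ can be handed
to~$i$.

\begin{definition}[Universal entry robustness]
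We call $\M$ \emph{universally entry-robust} if a competitive equilibrium
exists in $\M$ and in $\M\oplus w$ for every valuation $w$.
\end{definition}

\section{A preliminary welfare observation}
\label{sec:prelim}

Say that the incumbents \emph{absorb} $B$ at $p$ if $B$ can be partitioned
among them so that each demands her part. Thus $\M$ has an equilibrium at $p$
exactly when they absorb $A$, and $\M\oplus w$ has one exactly when they
absorb the complement of some bundle that the entrant demands. Put
\[
s_p(B):=v_N(B)-p(B),
\qquad
U_p:=\sum_{i\in N}\max_{C\subseteq A}u_i(C;p).
\]
We call $s_p(B)$ the \emph{surplus} of $B$.

\begin{lemma}[Absorption]
\label{lem:absorb}
For all $p\in\R^A$ and $B\subseteq A$ we have $s_p(B)\le U_p$, with equality
if and only if the incumbents absorb $B$ at $p$.
\end{lemma}

\begin{proof}
The surplus $s_p(B)$ is the maximum of $\sum_i u_i(B_i;p)$ over the partitions
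$(B_i)_{i\in N}$ of $B$. Term by term, each such sum is at most $U_p$, with
equality exactly when every $i$ demands~$B_i$.
\end{proof}

\section{The canonical welfare-loss entrant}
\label{sec:canonical}

Yang's canonical entrant is given by
\[
w^{\M}(B):=v_N(A)-v_N(A\setminus B).
\]
This is a valuation, since it vanishes at $\varnothing$ and $v_N$ is monotone.
If she leaves $B$ to the incumbents and buys the rest, her utility is
\begin{equation}
\label{eq:entrant}
w^{\M}(A\setminus B)-p(A\setminus B)=s_p(A)-s_p(B).
\end{equation}
So she demands $A\setminus B$ exactly when $B$ minimizes $s_p$.

\section{Universal entry robustness}
\label{sec:main}

The following is Theorem~5.1 of \citet{Yang2026}, together with the uniqueness
statement of Corollary~5.3 there.

\begin{theorem}[Yang]
\label{thm:main}
For a finite quasilinear economy $\M$ with normalized monotone valuations,
these four conditions are equivalent:
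\begin{enumerate}
\item[(i)] $\M$ is universally entry-robust;
\item[(ii)] $v_N$ is additive;
\item[(iii)] $\M\oplus w^{\M}$ has a competitive equilibrium;
\item[(iv)] for some $q\in\R_+^A$, the economy $\M$ and all the economies
$\M\oplus w$, with $w$ any valuation, have competitive equilibria at $q$.
\end{enumerate}
If they hold, then $q_a=v_N(\{a\})$, $a\in A$, defines the only equilibrium
price vector of $\M\oplus w^{\M}$, and hence the only vector
satisfying~\textup{(iv)}.
\end{theorem}

\begin{proof}
(iv)$\Rightarrow$(i)$\Rightarrow$(iii) holds by definition.

\smallskip
(iii)$\Rightarrow$(ii). Take an equilibrium of $\M\oplus w^{\M}$ at prices
$p$, and let $X$ be the set of goods held by the incumbents. They absorb $X$,
and $X$ minimizes $s_p$ by \eqref{eq:entrant}. By Lemma~\ref{lem:absorb},
\begin{equation}
\label{eq:squeeze}
U_p=s_p(X)\le s_p(B)\le U_p
\qquad\text{for all }B\subseteq A.
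\end{equation}
Thus $s_p$ is constant. As $s_p(\varnothing)=0$, we get $v_N=p$. In particular
$p_a=v_N(\{a\})\ge0$, which also proves the last assertion of the theorem.

\smallskip
(ii)$\Rightarrow$(iv). Let $v_N=q$. Since $v_i\le v_N=q$, each incumbent's
highest utility at $q$ is zero, attained at $\varnothing$. So $U_q=0=s_q(B)$
for all $B$, and by Lemma~\ref{lem:absorb} the incumbents absorb every bundle
at $q$. In particular they absorb $A$, and they absorb the complement of any
bundle that an entrant demands at $q$.
\end{proof}

\section{Welfare interpretation}
\label{sec:welfare}

The proof shows why one entrant can stand for all. The gap $U_p-s_p(B)$
measures how far the incumbents are from absorbing $B$, and the canonical
entrant always leaves them a bundle with the widest gap. To accommodate her,
prices must give all bundles the same surplus.

\begin{example}[A unit-demand incumbent]
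Let $A=\{a,b\}$, and let a single incumbent value each nonempty bundle at $1$.
The canonical entrant values $A$ at $1$ and smaller bundles at $0$. The four
surpluses are $0$, $1-p_a$, $1-p_b$ and $1-p_a-p_b$. No prices make them
equal, so her entry destroys equilibrium.
\end{example}

The same reasoning has a quantitative form, which is not needed for
Theorem~\ref{thm:main}. An agent's \emph{regret} at given prices is her
highest utility minus the utility of her assigned bundle; see
\citet{DuguetEtAl2025} for regret as a measure of equilibrium failure. Let
$r(p,w)$ be the least total regret at $p$ over all allocations of
$\M\oplus w$. It is zero exactly when $p$ is an equilibrium price vector.

\begin{proposition}[The worst entrant at every price]
For $\M$ as in Theorem~\ref{thm:main}, every $p\in\R^A$, and every valuation
$w$,
\[
r(p,w)\le r(p,w^{\M})=U_p-\min s_p .
\]
\end{proposition}

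\begin{proof}
When the incumbents share a set $X$, their least total regret is $U_p-s_p(X)$.
Giving the entrant $w$ a bundle she demands therefore shows that
$r(p,w)\le U_p-\min s_p$. By \eqref{eq:entrant}, the canonical entrant's
regret from $A\setminus X$ is $s_p(X)-\min s_p$. Added to the incumbents'
regret, this gives $U_p-\min s_p$ for every $X$.
\end{proof}

\section{Relation to existing arguments}
\label{sec:existing}

\subsection{The original proof}

Necessity in \citet{Yang2026} rests on three results. Lemma~3.1 there proves
the first welfare theorem and the common support of efficient allocations.
Lemma~3.2 passes to a two-agent economy. Proposition~4.1 moves to a particular
allocation of that economy, bounds the price of each bundle from both sides,
and takes complements to recover $v_N$.

The first of these has no counterpart here: we never ask whether an allocation
of $\M\oplus w^{\M}$ is efficient, and we never replace one equilibrium by
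another. The third is replaced by the line~\eqref{eq:squeeze}. Of the second,
only the summation of demand inequalities remains, in Lemma~\ref{lem:absorb}.
The equality case of that lemma also gives sufficiency, for which the original
proof constructs and verifies equilibria separately before and after entry.

\subsection{Linear programming and auctions}

The number $U_p+p(A)$ is the objective of the dual linear program in the
approach of \citet{BikhchandaniMamer1997}, and Lemma~\ref{lem:absorb} is the
elementary inequality behind weak duality and complementary slackness for that
program. Their existence criterion, which Yang notes as another route to the
theorem, is not used here.

Additivity of the aggregate valuation has also appeared in a related question
about auctions. As summarized by \citet[Appendix~A]{BenZwi2016},
\citet{BlumrosenNisan2010} show that when gross-substitutes bidders have a
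nonadditive aggregate, one further bidder can prevent ascending item-price
auctions from finding the optimal welfare. That result concerns what an
auction can discover, and it plays no role in our proof.

\section{Conclusion}
\label{sec:conclusion}

Yang's characterization comes down to the fact that a function is constant if
one point both minimizes and maximizes it. The function is the incumbents'
surplus, and the point is the bundle they hold in equilibrium with the
canonical entrant. Additivity, the one-entrant test, and the unique common
price vector all follow from this observation.

\end{document}
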